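# Sharp Sampling Error of a Sign-Coupled Algorithm for Constrained Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Euler discretization of the projected subgradient dynamics proposed by Li, Zeng, Liang and Hong for distributed optimization with set constraints. They state that a stepsize $\alpha$ gives an $O(\alpha)$ approximation, while the classical estimate is $O(\sqrt\alpha)$. We show that the sharp answer is $o(\sqrt\alpha)$. This bound holds on bounded time intervals for every convex problem, and in the steady state for every strongly convex problem. No better bound holds for all problems, even with two agents in the plane, and every order between $1/2$ and $1$ occurs. The upper bounds also apply to the centralized projected subgradient method.

## I. INTRODUCTION

Sign coupling allows a network to solve an optimization problem while its agents only compare their states. It has been used in continuous time [1], [2] and in discrete time [3]. In particular, Li, Zeng, Liang and Hong [1] combined it with local set constraints and obtained exponential convergence for non-smooth strongly convex objectives. Their dynamics is implemented by the Euler method with arbitrary subgradients, and [1, Section V] states without proof that the approximation is of order $O(\alpha)$. After sampling, however, the signs keep switching, so the agents evaluate non-smooth functions at points that oscillate on the scale $\alpha$. We ask how large an error these oscillations can produce.

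To our knowledge, the best general bounds are of order $\sqrt\alpha$. This is the classical order of the explicit Euler method for one-sided Lipschitz inclusions [4], [5]. It is also the classical radius of the limiting neighborhood of the subgradient method under strong convexity or quadratic growth [6], [7], and it is what the $O(\alpha)$ objective error in [3] yields in that case. Diminishing stepsizes give the distance bound $O(k^{-1/2})$ [6]. Recent sharp results in fixed dimension concern the worst-case objective error over a class of problems [8].

Better accuracy is known under additional structure. The implicit Euler method has order one [9], but each step would require a network-wide optimization. The explicit method has order one under a strengthened one-sided Lipschitz condition [4] and for polyhedral objectives [10], [11]. The sensitivity estimate behind the latter result fails for general convex functions [11]. Near a sufficiently regular active manifold, the projected iterates follow a Riemannian gradient method up to $O(\alpha^2)$ per step [12]. None of these results covers the explicit method under the assumptions of [1].

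Our contributions are the following.

a) For every convex problem and every initial point, the Euler error on a bounded interval is $o(\sqrt\alpha)$. No smoothness, semialgebraicity or nondegeneracy is assumed.

b) For strongly convex objectives, the exponential estimate of the dynamics survives sampling up to an additive term $o(\sqrt\alpha)$. Diminishing stepsizes give the distance rate $o(k^{-1/2})$. The additive term is $O(\alpha)$ for piecewise smooth data, including degenerate data.

c) Both $o(\sqrt\alpha)$ bounds are optimal. Moreover, two agents with an $l_q$-norm regularizer can have errors of exact order $\alpha^{q/(q+1)}$. Hence the $O(\alpha)$ statement already fails for the Euclidean norm, where the order is $2/3$.

Several ingredients have precedents. The subspace splitting below is a variant of the $\mathcal{VU}$-decomposition [13]. Lyapunov functions flattened along switching directions go back to the Skorokhod problem [14]. Limit measures were used to describe subgradient oscillations in [15].

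Section II collects preliminaries, and Section III states the problem. Section IV proves the upper bounds, Section V proves their sharpness by examples, and Section VI concludes.

**Notations:** The $l_1$-norm and the Euclidean norm are $|\cdot|$ and $\|\cdot\|$. The closed ball with center $x$ and radius $r$ is $B(x;r)$. Stacked vectors are written as ${\rm col}\{x_1,\dots,x_n\}$.

## II. PRELIMINARIES

This section gathers the facts on convex sets, graphs and differential inclusions that are used later.

### A. Convex Analysis

For a closed convex set $\Omega$, let $P_\Omega$ be the projection onto it and $\mathcal N_\Omega(x)$ its normal cone at $x$. The subdifferential of a convex function $f$ is $\partial f$, and ${\rm Sgn}=\partial|\cdot|$.

**Lemma 1.** Let $v$ be the point of least norm in a nonempty closed convex set $M\subset\mathbb R^d$, and let
$$S=\{u:\ v\pm su\in M\text{ for some }s>0\}.$$

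(i) $S$ is a subspace orthogonal to $v$. There is $r>0$ such that $v+u\in M$ for all $u\in S$ with $\|u\|\le r$.

(ii) A compactly supported probability measure on $M$ with mean $v$ is supported in $v+S$.

*Proof.* The set $S$ is the largest subspace in the convex cone generated by $M-v$. Convexity, applied to a basis of $S$, gives $r$. Orthogonality follows from $\langle v,w-v\rangle\ge0$ for $w\in M$.

For (ii), the mean lies in the relative interior of the convex hull of the support. Otherwise, a hyperplane properly supporting this hull at $v$ would contain the whole support. Hence $v\pm s(w-v)\in M$ for every $w$ in the support and small $s>0$. ∎

### B. Graph Theory

The network is an undirected graph with nodes $\mathcal V=\{1,\dots,n\}$ and edge set $\mathcal E$. The neighbors of node $i$ form the set $\mathcal N_i$. Sums over $\mathcal E$ count each edge once.

### C. Differential Inclusion

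We use two standard results. The second is the compactness of relaxed controls.

**Lemma 2** ([16, Theorem 3.1]). Let $F$ be a proper closed convex function on $\mathbb R^d$ with $\partial F(x^0)\ne\emptyset$. Then $\dot x\in-\partial F(x)$, $x(0)=x^0$, has a unique Lipschitz solution on $[0,\infty)$. For almost every $t$, the vector $-\dot x(t)$ is the point of least norm in $\partial F(x(t))$.

**Lemma 3** ([17, Chapter IV]). Let $W\subset\mathbb R^d$ be compact. Every sequence of measurable families $(\mu_t^i)_{t\in[0,T]}$ of probability measures on $W$ has a subsequence and a limit family $(\mu_t)$ of probability measures such that
$$\int_0^T\!\!\int_W\phi(t,w)\,d\mu^i_t(w)\,dt\to\int_0^T\!\!\int_W\phi(t,w)\,d\mu_t(w)\,dt$$
for all bounded $\phi$ that are measurable in $t$ and continuous in $w$.

## III. FORMULATION AND REFORMULATION

This section recalls the problem of [1] and its penalized form.

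### A. Problem Formulation

Agent $i$ holds a function $f_i$ and a set $\Omega_i\subset\mathbb R^m$. The agents solve
$$\min\ \sum_{i=1}^nf_i(w)\quad\text{s.t.}\quad w\in\bigcap_{i=1}^n\Omega_i.\tag{1}$$

**Assumption 1.** Each $\Omega_i$ is compact and convex, each $f_i$ is finite and convex on an open convex set containing $\Omega_i$, and $\bigcap_i{\rm int}(\Omega_i)\neq\emptyset$.

**Assumption 2.** The graph is connected.

**Assumption 3.** There is $\beta>0$ such that $\langle g-g',w-w'\rangle\ge\beta\|w-w'\|^2$ for all $i$, all $w,w'\in\Omega_i$, and all $g\in\partial f_i(w)$, $g'\in\partial f_i(w')$.

These are the assumptions of [1]. Its remaining assumption, that each $f_i$ is $c$-Lipschitz on $\Omega_i$ for some $c$, follows from Assumption 1. When Assumption 3 is not imposed, we put $\beta=0$.

### B. Reformulation

Write $x={\rm col}\{x_1,\dots,x_n\}$ and $\bar\Omega=\Omega_1\times\dots\times\Omega_n$. For $K\ge0$, the penalized problem is
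$$\min_{x\in\bar\Omega}\ \mathcal L(x)=\sum_{i=1}^nf_i(x_i)+K\sum_{\{i,j\}\in\mathcal E}|x_i-x_j|.\tag{2}$$
A standard interior-point argument relates it to (1).

**Lemma 4.** Let Assumptions 1 and 2 hold, and choose $w_0$ and $\rho,\rho'>0$ with $B(w_0;\rho)\subset\Omega_i\subset B(w_0;\rho')$ for all $i$. If $K>nc(1+\rho'/\rho)$, then the solutions of (2) are exactly the vectors ${\rm col}\{w,\dots,w\}$ with $w$ solving (1).

*Proof.* Suppose that $x\in\bar\Omega$ has $\tau=\sum_{\mathcal E}|x_i-x_j|>0$. By connectivity, $\|x_i-x_1\|\le\tau$. Therefore
$$w=\frac{\rho x_1+\tau w_0}{\rho+\tau}=\frac{\rho}{\rho+\tau}x_i+\frac{\tau}{\rho+\tau}\Big(w_0+\frac\rho\tau(x_1-x_i)\Big)$$
belongs to every $\Omega_i$, and $\|w-x_i\|\le(1+\rho'/\rho)\tau$. Hence $\sum_if_i(w)<\mathcal L(x)$. Every solution of (2) is thus a consensus vector, and on such vectors the two problems agree. ∎

**Remark 1.** The threshold must depend on the sets, so the condition $K>nc$ in [1, Lemma 3] is insufficient. Take $f_1=f_2=\frac12\|w-(1,0)\|^2$, and let $\Omega_1,\Omega_2$ consist of the points $(s,t)\in[-1,1]^2$ with $t\ge\theta s$ and $t\le-\theta s$, respectively. Then $c=\sqrt5$, and the value of (1) is $1$. At $x_1=(1,\theta)$, $x_2=(1,-\theta)$, we have $\mathcal L=\theta^2+2K\theta<1$ for small $\theta>0$. The results of Section IV concern (2) and hold for every $K\ge0$.

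## IV. MAIN RESULTS

We first describe the sampled algorithm and estimate one step. We then bound its error on bounded intervals and in the steady state.

### A. Distributed Sampled Projected Algorithm

The dynamics of [1], in its normal cone form, is
$$\dot x(t)\in-\mathcal M(x(t)),\qquad \mathcal M=\partial\mathcal L+\mathcal N_{\bar\Omega},\qquad x(0)=x^0\in\bar\Omega.\tag{3}$$
The map $\mathcal M$ is the subdifferential of $\mathcal L$ plus the indicator function of $\bar\Omega$, so Lemma 2 applies. The Euler discretization, with a projection to keep the states feasible, is
$$x_i^{k+1}=P_{\Omega_i}\Big[x_i^k-\alpha_k\Big(\eta_i^k+K\sum_{j\in\mathcal N_i}\xi^k_{ij}\Big)\Big].\tag{4}$$
Here $\eta_i^k\in\partial f_i(x_i^k)$ and $\xi_{ij}^k=-\xi_{ji}^k\in{\rm Sgn}(x_i^k-x_j^k)$ are arbitrary. For $n=1$, this is the usual projected subgradient method.

Under Assumption 3, let $x^*$ be the unique solution of (2). For a fixed $x^0$ and a constant stepsize $\alpha$, define
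$$e_T(\alpha)=\sup\ \max_{k\alpha\le T}\|x^k-x(k\alpha)\|,\qquad e_\infty(\alpha)=\sup\ \limsup_{k\to\infty}\|x^k-x^*\|,$$
where the suprema are over all selections in (4).

Let $G>0$ bound the norms of all subgradients of $\mathcal L$ on $\bar\Omega$. By the properties of the projection, (4) can be written as
$$x^{k+1}=x^k-\alpha_k(g^k+\nu^k),\qquad g^k\in\partial\mathcal L(x^k),\quad \nu^k\in\mathcal N_{\bar\Omega}(x^{k+1}),\tag{5}$$
where $\|g^k\|$, $\|\nu^k\|$ and $\|g^k+\nu^k\|$ are at most $G$.

For $y\in\bar\Omega$, let $v(y)$, $S(y)$ and $r(y)$ be given by Lemma 1 for $M=\mathcal M(y)$. Note that $\|v(y)\|\le G$. Define
$$Q(y)=\{(\bar g,\bar\nu)\in\partial\mathcal L(y)\times\mathcal N_{\bar\Omega}(y):\ \bar g+\bar\nu\in v(y)+S(y)\},$$
$$\delta_y(g,\nu)=\min_{(\bar g,\bar\nu)\in Q(y)}\big(\|g-\bar g\|+\|\nu-\bar\nu\|\big).$$
By Lemma 1(ii), any oscillation at $y$ with mean $v(y)$ uses only pairs in $Q(y)$. The function $\delta_y$ is convex and continuous. Choosing $\bar g+\bar\nu=v(y)$ shows that $\delta_y\le5G$ on $B(0;G)^2$.

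Let $\Pi$ be the orthogonal projection onto $S(y)$, and put
$$\Lambda_y=\frac{2G^2}{r(y)},\qquad \Phi_{y,\alpha}(z)=\|z-\Pi z\|^2+\max\{\|\Pi z\|,\Lambda_y\alpha\}^2.$$
Then
$$\|z\|^2\le\Phi_{y,\alpha}(z)\le\|z\|^2+\Lambda_y^2\alpha^2.\tag{6}$$
The usual squared distance may increase by order $\alpha^2$ at every step. The next lemma shows that, for $\Phi_{y,\alpha}$, this increase carries the factor $\delta_y$.

**Lemma 5.** Let Assumption 1 hold, and consider one step of (5) with stepsize $\alpha$. For $y\in\bar\Omega$ and $s\in\mathbb R$, set
$$z=x^k-y+(s-\alpha)v(y),\qquad z'=x^{k+1}-y+sv(y),\qquad \delta=\delta_y(g^k,\nu^k).$$
Then
$$\|z'\|^2\le\|z\|^2+4G^2\alpha^2+2G|s|\alpha\delta,\tag{7}$$
$$\Phi_{y,\alpha}(z')\le\Phi_{y,\alpha}(z)-2\beta\alpha\|x^k-y\|^2+2\alpha\delta\big[(G+\Lambda_y)\alpha+G|s|\big].\tag{8}$$

*Proof.* We omit the dependence on $y$. Put $p=g^k+\nu^k-v$, so that $z=z'+\alpha p$. For $(\bar g,\bar\nu)\in Q$, let $u=\bar g+\bar\nu-v\in S$. Monotonicity gives
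$$\langle g^k-\bar g,x^k-y\rangle\ge\beta\|x^k-y\|^2,\qquad\langle\nu^k-\bar\nu,x^{k+1}-y\rangle\ge0.$$
Since $S\perp v$, the number $\langle p-u,v\rangle$ is the same for all pairs in $Q$. A pair attaining $\delta$ shows that its absolute value is at most $G\delta$. Using $\|x^{k+1}-x^k\|\le G\alpha$, we obtain
$$\langle p-u,z'\rangle\ge\kappa-G\alpha\|g^k-\bar g\|,\qquad \kappa=\beta\|x^k-y\|^2-G|s|\delta.\tag{9}$$
We always have $\|g^k-\bar g\|\le2G$ and $\|z'\|^2\le\|z\|^2-2\alpha\langle p,z'\rangle$. A pair with $u=0$ therefore proves (7).

For (8), first suppose that $\|\Pi z'\|\ge\Lambda\alpha$. By Lemma 1(i), there is a pair with $u=r\Pi z'/\|\Pi z'\|$. Then $\langle u,z'\rangle\ge2G^2\alpha$, and (9) gives $\langle p,z'\rangle\ge\kappa$. Hence
$$\Phi(z')=\|z'\|^2\le\|z\|^2-2\alpha\kappa\le\Phi(z)-2\alpha\kappa.$$

If $\|\Pi z'\|<\Lambda\alpha$, choose a pair attaining $\delta$. Then $\|p-u\|\le\delta$, and
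$$\langle p,z'-\Pi z'\rangle=\langle p-u,z'\rangle-\langle p-u,\Pi z'\rangle\ge\kappa-(G+\Lambda)\alpha\delta.$$
In this case,
$$\Phi(z')=\|z'-\Pi z'\|^2+\Lambda^2\alpha^2\le\Phi(z)-2\alpha\langle p,z'-\Pi z'\rangle.$$
Thus (8) holds in both cases. ∎

### B. Convergence Analysis

Along a trajectory, the subspace $S(x(t))$ need not vary continuously, so $\Phi_{x(t),\alpha}$ cannot simply be differentiated in time. We instead freeze $t$ during a block of steps and average over $t$ afterwards, in the spirit of Kruzhkov's doubling of variables.

**Theorem 1.** Under Assumption 1, $e_T(\alpha)=o(\sqrt\alpha)$ as $\alpha\to0$, for every $x^0\in\bar\Omega$ and every $T<\infty$.

*Proof.* Choose a sequence $\alpha\to0$ and runs of (4) along which the error divided by $\sqrt\alpha$ tends to $\lambda=\limsup_{\alpha\to0}e_T(\alpha)/\sqrt\alpha$. Fix an integer $J\ge1$, and put
$$h=J\alpha,\qquad I_j=[jh,(j+1)h),\qquad Z_j=x^{jJ}-x(jh),\qquad v_t=v(x(t)).$$
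By Lemma 2, $v_t=-\dot x(t)$ almost everywhere.

*Step 1: one block.* For $t\in I_j$, define
$$z_t^k=x^k-x(t)+(k\alpha-t)v_t,\qquad R_\alpha(t)=\frac{\|z_t^{(j+1)J}\|^2-\|z_t^{jJ}\|^2}{h\alpha},$$
$$\Delta_\alpha(t)=\frac1J\sum_{k=jJ}^{(j+1)J-1}\delta_{x(t)}(g^k,\nu^k).$$
Apply Lemma 5 with $y=x(t)$ and $s=(k+1)\alpha-t$, where $|s|\le h$. Summing over the block and using (6) gives
$$R_\alpha(t)\le4G^2+2GJ\Delta_\alpha(t),\tag{10}$$
$$R_\alpha(t)\le\Lambda_{x(t)}^2/J+2(G+\Lambda_{x(t)}+GJ)\Delta_\alpha(t).\tag{11}$$

*Step 2: averaging over $t$.* Write $z_t^{jJ}=Z_j+d_t$ and $z_t^{(j+1)J}=Z_{j+1}+d'_t$. Then
$$d_t=\int_{jh}^t(v_s-v_t)\,ds,\qquad d'_t-d_t=\int_{I_j}(v_t-v_s)\,ds.$$
In particular, $d_t$ and $d_t'$ have the same integral over $I_j$. Expanding the squares therefore yields
$$\alpha\int_{I_j}R_\alpha\,dt\ge\|Z_{j+1}\|^2-\|Z_j\|^2+\frac1h\int_{I_j}\big(2\langle Z_{j+1}-Z_j,d_t\rangle-\|d_t\|^2\big)dt.$$
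Let $\omega_\alpha(t)=h^{-1}\int_{I_j}\|v_s-v_t\|\,ds\le2G$. Since $\|d_t\|\le h\omega_\alpha(t)$ and $\|Z_{j+1}-Z_j\|\le2Gh$,
$$\|Z_{j+1}\|^2-\|Z_j\|^2\le\alpha\int_{I_j}(R_\alpha+6GJ\omega_\alpha)\,dt.$$
We have $Z_0=0$, and the error changes by at most $2Gh$ within a block. With $R_\alpha^+=\max\{R_\alpha,0\}$, it follows that
$$\max_{k\alpha\le T}\frac{\|x^k-x(k\alpha)\|}{\sqrt\alpha}\le\Big(\int_0^T(R^+_\alpha+6GJ\omega_\alpha)\,dt\Big)^{1/2}+2GJ\sqrt\alpha.\tag{12}$$
By (10) and $\Delta_\alpha\le5G$, the integrand is bounded uniformly in $\alpha$. In particular, the iterates converge uniformly to $x(\cdot)$ on $[0,T]$.

*Step 3: $\Delta_\alpha$ tends to zero.* We first check measurability. A pair $(\bar g,\bar\nu)\in\partial\mathcal L(y)\times\mathcal N_{\bar\Omega}(y)$ belongs to $Q(y)$ if and only if
$$v-(\bar g+\bar\nu-v)/i\in\mathcal M(y)$$
for some integer $i\ge1$, where $v=v(y)$. For fixed $i$, with $v$ treated as a free variable, these inclusions define a closed set of tuples $(y,v,\bar g,\bar\nu)$. The distance from $(g,\nu)$ to its section is lower semi-continuous in $(y,v)$. Taking the infimum over $i$ shows that $\delta_{x(t)}(g,\nu)$ is measurable in $t$.

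For $t\in I_j$, let $\mu^\alpha_t$ be the empirical measure of the $J$ pairs $(g^k,\nu^k)$ in that block. Pass to a subsequence with limit $(\mu_t)$ as in Lemma 3, with $W=B(0;G)^2$. We use two test functions.

First, let $\phi(t,\cdot)$ be the distance to $\partial\mathcal L(x(t))\times\mathcal N_{\bar\Omega}(x(t))$. Both maps have closed graphs and the iterates converge uniformly, so $\int\phi\,d\mu_t^\alpha\to0$ for every $t\le T$. Thus $\mu_t$ is supported in this product for almost every $t$.

Second, take $\phi=\mathbf 1_{[0,s]}(t)(g+\nu)$ with $s\le T$. By (5),
$$\int_0^s\!\!\int(g+\nu)\,d\mu_t\,dt=x^0-x(s).$$
Hence $g+\nu$ has mean $v_t$ under $\mu_t$ for almost every $t$.

Lemma 1(ii) now shows that $\mu_t$ is supported in $Q(x(t))$ for almost every $t$. Taking $\phi=\delta_{x(t)}$ gives $\int_0^T\Delta_\alpha\,dt\to0$. Along a further subsequence, $\Delta_\alpha\to0$ almost everywhere.

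*Step 4: conclusion.* Let $\bar R_J$ be the upper limit of $R_\alpha^+$ along this subsequence. It is measurable, and (10) and (11) give
$$\bar R_J(t)\le\min\{4G^2,\Lambda_{x(t)}^2/J\}\quad\text{almost everywhere}.$$
Also, $\omega_\alpha(t)\to0$ at every Lebesgue point of $t\mapsto v_t$. The reverse Fatou lemma applied to (12) yields $\lambda^2\le\int_0^T\bar R_J\,dt$. This holds for every $J$, and the right side tends to zero as $J\to\infty$ by dominated convergence. Therefore $\lambda=0$. ∎

**Remark 2.** The problem and the initial point are fixed before $\alpha\to0$. Theorem 1 therefore does not conflict with worst-case lower bounds in which the problem depends on the stepsize.

### C. Convergence Rate Analysis

In this subsection, Assumptions 1 and 3 hold. Note that $v(x^*)=0$, and write $\delta=\delta_{x^*}$. Consider the compact set
$$\Gamma=\{(x,y,g,\nu):\ x,y\in\bar\Omega,\ g\in\partial\mathcal L(x),\ \nu\in\mathcal N_{\bar\Omega}(y),\ \|\nu\|\le G\}.$$
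For $\ell\ge1$, let $\varepsilon(\ell)$ be the least $\epsilon\ge0$ for which some $\zeta$ with $\|\zeta\|\le\ell$ satisfies
$$\delta(g,\nu)\le\epsilon+\langle\zeta,g+\nu\rangle+\ell\big(\|x-x^*\|+\|y-x^*\|\big)\quad\text{on }\Gamma.\tag{13}$$
The least value exists by compactness and is non-increasing in $\ell$. Define
$$\chi(\alpha)=\inf_{\ell\ge1}\Big(\ell\alpha+\sqrt{\varepsilon(\ell)\alpha}\Big).$$

**Lemma 6.** $\varepsilon(\ell)\to0$ as $\ell\to\infty$. Consequently, $\chi(\alpha)=o(\sqrt\alpha)$.

*Proof.* Let $\mathcal K$ be the convex hull of the points $(g+\nu,\delta(g,\nu))$ with $(x^*,x^*,g,\nu)\in\Gamma$. It is compact and contains $(0,0)$, because $0\in\mathcal M(x^*)$. By Lemma 1(ii), it contains no point $(0,\epsilon)$ with $\epsilon>0$.

Fix $\epsilon>0$. Strict separation gives $(w,w_0)$ with $\langle w,u\rangle+w_0t<w_0\epsilon$ for all $(u,t)\in\mathcal K$. Evaluating at $(0,0)$ shows that $w_0>0$. Put $\zeta=-w/w_0$ and $\psi=\delta(g,\nu)-\langle\zeta,g+\nu\rangle$. Then $\psi$ is continuous on $\Gamma$, and $\psi<\epsilon$ whenever $x=y=x^*$.

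On the compact set $\{\psi\ge\epsilon\}$, the sum $\|x-x^*\|+\|y-x^*\|$ is therefore bounded away from zero. Hence (13) holds for all large $\ell$. Finally, $\limsup_{\alpha\to0}\chi(\alpha)/\sqrt\alpha\le\sqrt{\varepsilon(\ell)}$ for every $\ell$. ∎

**Theorem 2.** Let Assumptions 1 and 3 hold, and suppose that
$$0<\alpha_k\le\frac1{2\beta},\qquad\Big(1-\frac{\beta\alpha_k}2\Big)\alpha_k\le\alpha_{k+1}\le\alpha_k.\tag{14}$$
There is a constant $H$, depending only on $G$, $\beta$ and $r(x^*)$, such that every run of (4) satisfies
$$\|x^k-x^*\|\le\|x^0-x^*\|\prod_{j<k}(1-\beta\alpha_j)+H\chi(\alpha_k).\tag{15}$$
In particular, $e_\infty(\alpha)=o(\sqrt\alpha)$. With $\alpha_k=2/(\beta(k+4))$, we have $\|x^k-x^*\|=o(k^{-1/2})$.

*Proof.* Fix $\ell\ge1$, and take $\epsilon=\varepsilon(\ell)$ and $\zeta$ as in (13). Put $z^k=x^k-x^*$ and $D=2(G+\Lambda_{x^*})$. Consider the Lyapunov function
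$$V_k=\Phi_{x^*,\alpha_k}(z^k)+D\alpha_k\langle\zeta,z^k\rangle+\tfrac14D^2\alpha_k^2\|\zeta\|^2.$$
By (6), $V_k$ equals $\|z^k+D\alpha_k\zeta/2\|^2$ plus a number in $[0,\Lambda_{x^*}^2\alpha_k^2]$. Thus $u_k=\sqrt{V_k}$ satisfies
$$\big|u_k-\|z^k\|\big|\le D\ell\alpha_k.\tag{16}$$

Apply (8) with $y=x^*$ and $s=0$, and bound $\delta(g^k,\nu^k)$ by (13). The linear term is absorbed into $V_k$, because $\alpha_k(g^k+\nu^k)=z^k-z^{k+1}$. Since $\Phi_{x^*,\alpha}$ is non-decreasing in $\alpha$ and $0\le\alpha_k-\alpha_{k+1}\le\beta\alpha_k^2/2$, we obtain
$$V_{k+1}\le V_k-2\beta\alpha_k\|z^k\|^2+D\alpha_k^2\big[\epsilon+\ell\|z^k\|+(1+\beta/2)\ell\|z^{k+1}\|\big].$$
By (16), $\|z^k\|^2\ge u_k^2-2D\ell\alpha_ku_k$. Moreover, both $\|z^k\|$ and $\|z^{k+1}\|$ are at most $u_k+2D\ell\alpha_k$. Put $\tau_k=\ell\alpha_k+\sqrt{\epsilon\alpha_k}$. For a constant $A$ depending only on $D$ and $\beta$,
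$$\begin{aligned}u_{k+1}^2&\le(1-2\beta\alpha_k)u_k^2+A\alpha_k^2(\ell u_k+\ell^2\alpha_k+\epsilon)\\&\le(1-2\beta\alpha_k)u_k^2+A\alpha_k\tau_k(u_k+\tau_k).\end{aligned}\tag{17}$$

Let $C=\max\{1,D,4A/\beta\}$ and $b_k=\|z^0\|\prod_{j<k}(1-\beta\alpha_j)+C\tau_k$. Condition (14) implies $\tau_{k+1}\ge(1-\beta\alpha_k/2)\tau_k$, and so
$$b_{k+1}\ge(1-\beta\alpha_k)b_k+\tfrac12C\beta\alpha_k\tau_k.$$
Squaring, and using $\beta\alpha_k\le1/2$ and $\tau_k\le b_k$, gives
$$\begin{aligned}b_{k+1}^2&\ge(1-2\beta\alpha_k)b_k^2+\tfrac12C\beta\alpha_k\tau_kb_k\\&\ge(1-2\beta\alpha_k)b_k^2+A\alpha_k\tau_k(b_k+\tau_k).\end{aligned}$$
We have $u_0\le b_0$ by (16), and the right side of (17) is non-decreasing in $u_k$. By induction, $u_k\le b_k$. Applying (16) again and minimizing over $\ell$ proves (15) with $H=C+D$.

Constant stepsizes $\alpha\le1/(2\beta)$ satisfy (14). So do the stated diminishing stepsizes, for which the product in (15) is $6/((k+2)(k+3))$. The remaining claims follow from Lemma 6. ∎

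For structured data, the additive term in (15) can be estimated further.

**Corollary 1.** Let Assumptions 1 and 3 hold.

(i) If $\varepsilon(\ell)=O(\ell^{-\gamma})$ with $\gamma>0$, then $\chi(\alpha)=O(\alpha^{(1+\gamma)/(2+\gamma)})$. Such a $\gamma$ exists whenever all $f_i$ and $\Omega_i$ are semialgebraic.

(ii) Suppose that each $f_i$ is a maximum of finitely many convex functions on $\mathbb R^m$ with locally Lipschitz gradients. Suppose that each $\Omega_i$ is defined by finitely many inequalities $h_{ij}\le0$, with functions of the same kind and a strictly feasible point. Then $\chi(\alpha)=O(\alpha)$.

*Proof.* For (i), take $\ell=\alpha^{-1/(2+\gamma)}$. For semialgebraic data, $\varepsilon$ is semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic function that tends to zero at infinity is bounded there by a negative power.

For (ii), we first show that there is $L$ such that, on $\Gamma$,
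$${\rm dist}(g,\partial\mathcal L(x^*))\le L\|x-x^*\|,\qquad{\rm dist}(\nu,\mathcal N_{\bar\Omega}(x^*))\le L\|y-x^*\|.\tag{18}$$
By boundedness, it suffices to consider points near $x^*$. The function $\mathcal L$ is a finite maximum of the stated kind, and every piece or constraint that is active at such a point is also active at $x^*$. The first bound follows because $g$ is a convex combination of active gradients.

For the second bound, write $\bar\Omega=\{x:h_j(x)\le0\text{ for all }j\}$, and choose $\hat x$ with all $h_j(\hat x)\le-\theta<0$. Then $\nu=\sum_j\mu_j\nabla h_j(y)$, summed over the active constraints, with $\mu_j\ge0$. Convexity gives $\theta\sum_j\mu_j\le\langle\nu,y-\hat x\rangle$. The multipliers are thus bounded, and (18) follows.

The set $X=\partial\mathcal L(x^*)\times(\mathcal N_{\bar\Omega}(x^*)\cap[-G,G]^{nm})$ is a polytope. Let $(g_j,\nu_j)$ be its vertices. If $\lambda_j\ge0$ and $\sum_j\lambda_j(g_j+\nu_j)=0$, then $\sum_j\lambda_j\delta(g_j,\nu_j)=0$ by Lemma 1(ii). By Farkas' lemma, there is $\zeta$ such that $\delta(g,\nu)\le\langle\zeta,g+\nu\rangle$ at all vertices. By convexity, this holds throughout $X$.

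For a point of $\Gamma$, project $g$ and $\nu$ onto the two sets in (18). The resulting pair lies in $X$, since projection onto a convex cone does not increase the norm. Hence (13) holds with $\epsilon=0$ and $\ell=(1+L)(1+\|\zeta\|)$. ∎

**Remark 3.** Part (ii) requires neither strict complementarity nor independence of the active gradients. It covers [1, Example 2], where it gives $\|x^k-x^*\|\le e^{-\beta k\alpha}\|x^0-x^*\|+O(\alpha)$.

**Remark 4.** Strong convexity in Theorem 2 cannot be replaced by quadratic growth. For one agent with $f(s,t)=\max\{|s|,t^2\}$ on $[-1,1]^2$, the points $(\pm\alpha/2,\sqrt\alpha/2)$ form a cycle of (4). An analysis that uses only quadratic growth therefore cannot improve on $O(\sqrt\alpha)$.

## V. EXAMPLES

This section proves sharpness with two analytical examples. Take two agents joined by an edge, with $\Omega_1=\Omega_2=[-1,1]^2$ and any $K\ge4$. Let $\sigma$ be a norm on $\mathbb R^2$ with $\sigma(s,t)=\sigma(|s|,|t|)$ and $\sigma(0,1)=1$. Put $a=\sigma(1,0)$, and define
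$$f_1(w)=\sigma(w)+\tfrac12\|w-(a,2)\|^2,\qquad f_2(w)=\sigma(w)+\tfrac12\|w-(a,-2)\|^2.\tag{19}$$
Assumptions 1–3 hold with $\beta=1$. Every subgradient $(p,p')$ of $\sigma$ satisfies $p\le a$ and $|p'|\le1$, and $(a,0)\in\partial\sigma(0)$. Choosing the latter subgradient and $\xi_{12}=(0,2/K)$ shows that $x^*=0$. In particular, the penalty is exact. We take $x^0=0$, so the solution of (3) is identically zero.

**Theorem 3.** Let $3\le T<\infty$.

(i) If $\sigma$ is the $l_q$-norm with $1<q<\infty$, then $e_T(\alpha)$ and $e_\infty(\alpha)$ are both $\Theta(\alpha^{q/(q+1)})$.

(ii) For every positive function $\varrho$ with $\varrho(\alpha)\to0$ as $\alpha\to0$, there is a norm $\sigma$ such that
$$\min\{e_T(\alpha),e_\infty(\alpha)\}\ge\varrho(\alpha)\sqrt\alpha$$
along a sequence $\alpha\to0$.

The lower bounds hold for every run whose signs have entries in $\{-1,0,1\}$, including runs with the ordinary sign function.

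Both lower bounds rest on the next lemma. It shows how switching in the second coordinate forces a drift in the first.

**Lemma 7.** Consider such a run with constant stepsize $\alpha\le1/2$. Fix $k_0\ge0$, and put $J=\lceil1/\alpha\rceil$ and $E=\max_{k_0\le k\le k_0+2J}\|x^k\|$. If $E<1$, then there are $(s,t)\in B(0;E)$ and $(p,p')\in\partial\sigma(s,t)$ with
$$|t|\ge\alpha/2,\qquad a-p\le6E.$$

*Proof.* All iterates in this window are interior points, so the projections are inactive. Write $x_i^k=(s_i^k,t_i^k)$, and let $(p_i^k,p_i'^k)$ be the selected subgradient of $\sigma$. With $\xi^k$ the second entry of $\xi_{12}^k$,
$$t_1^{k+1}=(1-\alpha)t_1^k+\alpha(2-K\xi^k-p_1'^k).$$
The last bracket has absolute value at least one, so $|t_1^k|+|t_1^{k+1}|\ge\alpha$. Hence $|t_1^k|\ge\alpha/2$ for at least $J$ of the indices $k_0\le k<k_0+2J$.

The coupling cancels in $\Sigma^k=s_1^k+s_2^k$, giving
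$$\Sigma^{k+1}=(1-\alpha)\Sigma^k+\alpha(a-p_1^k)+\alpha(a-p_2^k).$$
All terms $a-p_i^k$ are nonnegative, and $|\Sigma^k|\le\sqrt2E$. Summing over the same indices yields
$$\alpha\sum_k(a-p_1^k)\le\sqrt2E(2+2J\alpha)\le6EJ\alpha.$$
At least one of the $J$ indices found above therefore has $a-p_1^k\le6E$. ∎

Since $2J\alpha\le3$ and $k_0$ is arbitrary, a lower bound on $E$ that is independent of $k_0$ bounds both $e_T$ and $e_\infty$ from below.

**Example 1** (proof of Theorem 3(i)). Let $\sigma$ be the $l_q$-norm and $q'=q/(q-1)$, so that $a=1$. Every subgradient satisfies $|p|^{q'}+|p'|^{q'}\le1$, and hence
$$1-p\ge|p'|^{q'}/q'.\tag{20}$$
At the point given by Lemma 7,
$$|p'|^{q'}=\big(|t|/\sigma(s,t)\big)^q\ge\big(\alpha/(4E)\big)^q.$$
Thus either $E\ge1$ or $6q'E^{q+1}\ge(\alpha/4)^q$. This proves the lower bounds.

For the upper bounds, take $(x,y,g,\nu)\in\Gamma$. We can write
$$g=x+{\rm col}\{w_1,w_2\}+\bar g,\qquad w_i=(p_i-1,p_i'),\qquad\bar g={\rm col}\{u,-u\},$$
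where $(p_i,p_i')\in\partial\sigma(x_i)$, $u=K\xi-(0,2)$ and $\xi\in[-1,1]^2$. Here $\bar g\in\partial\mathcal L(0)$. Since $K>2$, all sufficiently small vectors of the form ${\rm col}\{u',-u'\}$ also belong to $\partial\mathcal L(0)$. Therefore $\bar g\in S(0)$ and $(\bar g,0)\in Q(0)$.

For $\lambda\ge1$, Young's inequality and (20) give
$$\|w_i\|\le(1-p_i)+|p_i'|\le(1+\lambda)(1-p_i)+\lambda^{1-q}.$$
Let $\zeta=-(1+\lambda)\,{\rm col}\{(1,0),(1,0)\}$. Then $\langle\zeta,g-x\rangle=(1+\lambda)\sum_i(1-p_i)$, and so
$$\delta(g,\nu)\le2\lambda^{1-q}+\langle\zeta,g+\nu\rangle+(1+\|\zeta\|)(\|x\|+\|\nu\|).$$
We have $\|\nu\|\le G\|y\|$, because $\nu\ne0$ requires $\|y\|\ge1$. Thus (13) holds with $\epsilon=2\lambda^{1-q}$ and $\ell=(1+G)(1+\|\zeta\|)$. It follows that $\varepsilon(\ell)=O(\ell^{1-q})$. Theorem 2 and Corollary 1(i) now give $\sup_k\|x^k\|=O(\alpha^{q/(q+1)})$, uniformly over all selections. ∎

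**Example 2** (proof of Theorem 3(ii)). Choose $\theta_j\in(0,1/2)$ decreasing to zero with $\varrho(\theta_j^2)\le2^{-j}/6$. Define
$$\sigma(s,t)=\sum_{j\ge1}2^{-j}\max\{\theta_j|s|,|t|\},\qquad\text{so that}\quad a=\sum_{j\ge1}2^{-j}\theta_j.$$
Take $\alpha=\theta_j^2$. We claim that $E\ge2^{-j}\theta_j/6$.

This is clear if $E\ge\theta_j/2$. Otherwise, the point in Lemma 7 satisfies $\theta_j|s|<\alpha/2\le|t|$. Near that point, the $j$th summand does not depend on $s$. The sum of the other terms is Lipschitz in $s$ with constant $a-2^{-j}\theta_j$. Hence $6E\ge a-p\ge2^{-j}\theta_j$, which proves the claim. Consequently, $E\ge\varrho(\alpha)\sqrt\alpha$. ∎

## VI. CONCLUSION

We determined the general accuracy of the sampled sign-coupled algorithm. Its error is $o(\sqrt\alpha)$ on bounded intervals for convex data and in the steady state for strongly convex data. Two agents suffice to show that neither bound can be improved and to realize every order between $1/2$ and $1$. For strongly convex piecewise smooth data, the steady-state error is $O(\alpha)$ without any nondegeneracy condition. The exact order of the transient error for that smaller class is not determined here.
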